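\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand\R{\mathbb R}
\newcommand\cK{\mathcal K}
\newcommand\cM{\mathcal M}
\newcommand\cS{\mathcal S}
\newcommand\cL{\mathcal L}
\newcommand\ee{\mathrm e}
\newcommand\eps{\varepsilon}

\title{On the universality of equivariant flows\\ driven by static pair potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simplest normalizing flows that respect the symmetries of identical particles follow the gradient of a radial pair potential. We prove that, for any number $N\ge4$ of particles in any dimension $d\ge2$, two time-independent pair potentials carry every invariant density to every other one, up to an arbitrarily small error in total variation. A single potential suffices for weak approximation when the scale of the prior is free. The potentials can be chosen convex and almost quadratic on each length scale, and in this class two is the smallest number that works in total variation. The proof uses the size of an expanding configuration as a clock, which turns a static pair force into a programmable three-body force.
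\end{abstract}

\tableofcontents

\section{Introduction}
Consider the generative model that draws $N$ particles in $\R^d$ from a prior distribution and moves them by
\begin{equation}\label{eq:sys}
\dot x_i=\frac1N\sum_{j\ne i}\phi(|x_i-x_j|)(x_i-x_j),\qquad i=1,\dots,N.
\end{equation}
The center of mass is conserved, so we take $x$ in $E=\{x\in(\R^d)^N:\sum_ix_i=0\}$. The right side is the gradient of $\frac1N\sum_{i<j}\Phi(|x_i-x_j|)$, where the \emph{pair potential} $\Phi$ and the \emph{kernel} $\phi$ are related by $\Phi'(r)=r\phi(r)$. The flow $T^\phi_t$ commutes with the group $G=O(d)\times S_N$, so it maps $G$-invariant measures to $G$-invariant measures. With a kernel that may also depend on time, \eqref{eq:sys} is the equivariant flow that K\"ohler, Klein and No\'e \cite{KKN20} introduced to sample Boltzmann distributions. Its attraction is a divergence in closed form. The same vector field is used as a backflow transformation in variational models of fermions \cite{XZW22}. Later models replaced it by graph neural networks in order to gain expressive power \cite{SHFPW21,KN24}. A basic question is which distributions the pair model can generate, and how many potentials it needs. Each potential is a function of one variable, whereas the target is a function of about $Nd$ variables.

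We write $\|\cdot\|$ for the total variation distance, normalized as a supremum over sets, and $T_\#\mu$ for the image of $\mu$ under $T$.

\begin{definition}[Universality]\label{def:univ}
We say that $L$ kernels from a class are \emph{universal in total variation} if, for all absolutely continuous $G$-invariant probability measures $\mu,\nu$ on $E$ and all $\eps>0$, the class contains $\phi_1,\dots,\phi_L$ with
\[
\big\|(T_1^{\phi_L}\circ\dots\circ T_1^{\phi_1})_\#\mu-\nu\big\|\le\eps .
\]
\end{definition}

Existing universality theorems give the model either rich layers or many layers. The equivariant flows of \cite{BBK21} are built from general equivariant networks, and the complete geometric networks of \cite{HAGD24,DADM26} carry hidden features. Bounded depth is known for coupling flows \cite{KMR21} and for general autonomous vector fields \cite{DF24}, where one layer already contains an arbitrary multivariate function. Control theory covers small families of vector fields, for densities without symmetry \cite{RZ24}, for permutation-invariant functions \cite{LLS24}, and for generic equivariant fields \cite{AL24}. These results rest on time-dependent controls, and the number of switches is allowed to grow with the accuracy. We know of no published universality theorem for \eqref{eq:sys}, even with an unbounded number of kernels.

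In this paper we show that a bounded number is enough, and that the bound depends on neither $N$, $d$, the target nor the accuracy. Throughout, $N\ge4$, $d\ge2$, and $\kappa\in(0,\frac12]$ is arbitrary. We use the class
\begin{equation}\label{eq:class}
\cK=\big\{\phi\in C^\infty([0,\infty)):\ \phi>0,\ \ |r\phi'(r)|\le\kappa\,\phi(r),\ \ \phi\text{ is constant near }0\text{ and near }\infty\big\}.
\end{equation}
For these kernels $z\mapsto\Phi(|z|)$ is strongly convex, and for small $\kappa$ it is almost quadratic on each length scale. Our results are the following.
\begin{itemize}
\item Two kernels, a repulsive one from $\cK$ followed by an attractive one from $-\cK$, are universal in total variation (Theorem~\ref{thm:two}).
\item If the prior may be rescaled, one kernel from $\cK$ approximates every invariant probability measure weakly (Theorem~\ref{thm:one}).
\item One kernel from $\pm\cK$ is not universal in total variation, even with a Gaussian prior of arbitrary variance (Proposition~\ref{prop:lower}).
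\end{itemize}
The proof has two parts: (i) we show that one static kernel can rearrange the distribution of the \emph{shape} of the configuration in an arbitrary way; (ii) we adjust the distribution of its \emph{size} by varying the rate of expansion.

The mechanism behind (i) is a three-body effect. Under a kernel close to $1$ the configuration expands, and its pairwise distances sweep through a small perturbation of the kernel one after another. To first order the shape does not change. To second order it moves along a field that couples two distances at a common particle through the product $\langle x_i-x_j,x_i-x_k\rangle$. Perturbations placed on successive length scales act at successive times, so a static kernel stores a whole sequence of such moves. The main obstacle is that this field is linear in the autocorrelation of the perturbation, which is a positive definite function. Only a cone of directions is therefore available. We remove this constraint at generic configurations, and we show that it never prevents a configuration from crossing the exceptional hypersurfaces. The production of Lie brackets by oscillating inputs \cite{SL91} and the enlargement of a family of attainable fields \cite{Jur97} are classical. The difference here is that \eqref{eq:sys} has no input depending on time.

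The paper is arranged as follows. Section~\ref{sec:scatter} derives the three-body fields. Section~\ref{sec:generic} shows that they generate all symmetric fields at generic configurations, and Section~\ref{sec:walls} treats the exceptional hypersurfaces. Sections~\ref{sec:one} and~\ref{sec:two} prove the results for one and for two potentials. Appendix~\ref{sec:app} collects auxiliary facts.

\section{Scattering maps of a static potential}\label{sec:scatter}
We show in this section that a static kernel defines a map from incoming to outgoing configurations, and that these maps approximate the flows of certain three-body vector fields.

A \emph{bond} is a pair $e=\{i,j\}$ of distinct indices. Put
\[
r_e=|x_i-x_j|,\qquad q_e=r_e^2,\qquad u_e=\log r_e,\qquad L_e=\tfrac12\nabla q_e=q_e\nabla u_e .
\]
Then \eqref{eq:sys} reads $\dot x=\frac1N\sum_e\phi(r_e)L_e(x)$, and $\sum_eL_e(x)=Nx$ on $E$.

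Let $E^\circ$ be the set of $x\in E$ such that all $r_e>0$ and $x_1,\dots,x_N$ span a space of dimension $\min(d,N-1)$. It is open and has full measure. The $q_e$ are linear coordinates of the Gram matrix, and positive semidefinite matrices of fixed rank form a manifold. Hence $\cM=E^\circ/O(d)$ is a manifold, embedded by $(u_e)_e$. The gradients $\nabla u_e$ span the normal spaces of the $O(d)$-orbits, so their projections span the tangent spaces of $\cM$. We use the same symbol for an $O(d)$-equivariant object on $E^\circ$ and for its projection to $\cM$.

A set, function or vector field on $\cM$ is called \emph{symmetric} if it is preserved by permutations and dilations. The \emph{shape} $y$ of $x$ is its class modulo $G$ and dilations, and $\Sigma$ is the space of shapes. With $\rho=\log|x|$ we identify $E^\circ/G$ with $\Sigma\times\R$. Invariant measures on $E^\circ$ correspond to measures on $\Sigma\times\R$, with the same total variation distances. Null sets in $\Sigma$ are those whose preimages are Lebesgue null.

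The values $\lambda_-$ and $\lambda_+$ of $\phi\in\cK$ near $0$ and near $\infty$ are its \emph{speeds}. Any two positive speeds occur. A \emph{zone} of $\phi$ is a compact interval in $(0,\infty)$ outside which $\phi'=0$. We write $\phi^b(r)=\phi(\ee^{-b}r)$. For $c>0$ and $b\in\R$ the kernels $c\phi$ and $\phi^b$ are in $\cK$, and
\begin{equation}\label{eq:scaling}
T^{c\phi}_t=T^\phi_{ct},\qquad T^{\phi^b}_t(\ee^bx)=\ee^bT^\phi_t(x).
\end{equation}

\begin{lemma}\label{lem:scatter}
Let $\phi\in\cK$ have speeds $\lambda_\pm$.
\begin{enumerate}
\item[(1)] Along each trajectory in $E^\circ$ all distances increase, and $x(t)=\ee^{\lambda_\pm t}x_\pm$ when $\pm t$ is large. The \emph{scattering map} $S_\phi:x_-\mapsto x_+$ is a $G$-equivariant diffeomorphism of $E^\circ$. On each compact set, for all large $t$,
\begin{equation}\label{eq:Sfinite}
S_\phi(x)=\ee^{-\lambda_+t}\,T^\phi_{2t}(\ee^{-\lambda_-t}x).
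\end{equation}
\item[(2)] There are a homeomorphism $s$ of $\Sigma$ preserving null sets and a continuous function $h$ such that
\begin{equation}\label{eq:Sform}
S_\phi(y,\rho)=\Big(s(y),\ \frac{\lambda_+}{\lambda_-}\big(\rho+h(y)\big)\Big).
\end{equation}
Moreover $S_{c\phi}=S_\phi$ and $S_{\phi^b}=\ee^{b(1-\lambda_+/\lambda_-)}S_\phi$.
\item[(3)] If $\tilde\phi\in\cK$ has both speeds equal to $1$, then on any given compact set $S_{\tilde\phi}\circ S_\phi$ is the scattering map of a kernel in $\cK$ with speeds $\lambda_\pm$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Jacobian of $F(z)=\phi(|z|)z$ is symmetric, with eigenvalues $\phi$ and $\phi+r\phi'$. Since $\dot x_i-\dot x_j=\frac1N\sum_k[F(x_i-x_k)-F(x_j-x_k)]$, we get
\[
\tfrac12\min\phi\le\dot u_e\le\tfrac32\max\phi .
\]
Along a trajectory the $x_i$ solve a linear system with scalar coefficients, so their span is constant. Thus $E^\circ$ is invariant, and all distances pass through the zone during a bounded time interval, locally uniformly in the initial point. Before and after that interval, $\dot x=\lambda_\pm x$. This proves (1). A shift of time gives $S_\phi(\ee^{\lambda_-t}x)=\ee^{\lambda_+t}S_\phi(x)$, which together with \eqref{eq:scaling} proves (2).

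For (3), use the kernel that equals $\phi$ at small distances and $\lambda_+\tilde\phi^b$ at large distances. If $b$ is large, the two pieces agree between their zones. Also, for $x_-$ in the compact set, all distances leave the first zone before any of them enters the second.
\end{proof}

Let $\cS$ be the set of maps $S_\phi:\cM\to\cM$ for which $\phi\in\cK$ has both speeds equal to $1$. A smooth map from an open subset of $\cM$ into $\cM$ is \emph{attainable} if it is a $C^1$ limit of elements of $\cS$ on each compact subset of its domain. By Lemma~\ref{lem:scatter}(3), compositions of attainable maps are attainable. A smooth vector field $Y$ on an open set $O$ is \emph{admissible on $O$} if its flow maps $\exp(tY)$, $t\ge0$, are attainable on their domains. The usual closure properties of this notion are recalled in Lemma~\ref{lem:closure}.

An \emph{angle} is an ordered pair $p=(e,f)$ of distinct bonds with a common endpoint, say $e=\{i,j\}$ and $f=\{i,k\}$. Put
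\[
w_p=u_f-u_e,\qquad c_p=\langle x_i-x_j,x_i-x_k\rangle,\qquad A_p=c_p(\nabla u_e+\nabla u_f),\qquad B_p=[L_e,L_f],
\]
where $[Y,Z]=DZ\,Y-DY\,Z$. For $k\in C_c^\infty(\R)$ define the symmetric vector field
\begin{equation}\label{eq:W}
W_k=\sum_p\big\{k'(w_p)A_p+k(w_p)B_p\big\}.
\end{equation}
Reversing $p$ preserves $A_p$ and changes the signs of $w_p$ and $B_p$. Hence $W_k$ depends only on the odd part of $k$.

\begin{theorem}\label{thm:three}
For $\psi\in C_c^\infty(\R)$ let $C_\psi(w)=\int\psi(t)\psi(t+w)\,dt$.
\begin{enumerate}
\item[(1)] The field $W_{C_\psi'}$ is admissible on $\cM$.
\item[(2)] For every $k\in C_c^\infty(\R)$, the field $W_k$ is admissible on the set where no $w_p$ vanishes.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varphi\in C_c^\infty(\R)$. For small $\epsilon>0$ the kernel $\phi(r)=1+\epsilon N\varphi(\log r)$ is in $\cK$, and $z=\ee^{-t}x$ solves
\[
\dot z=\epsilon\sum_e\varphi(u_e(z)+t)L_e(z).
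\]
The map $S_\phi$ sends $z(-\infty)$ to $z(+\infty)$. Near a given compact set the right side vanishes for $t$ outside a fixed bounded interval, so $S_\phi$ has a Taylor expansion in $\epsilon$, valid in $C^1$. To first order, $S_\phi(x)=x+\epsilon N(\int\varphi)\,x+O(\epsilon^2)$. By Lemma~\ref{lem:closure}, both dilation fields $\pm x$ are admissible.

Now take $\varphi=\psi'$ and put $Z_t=\sum_e\psi(u_e+t)L_e$, so that $\dot z=\epsilon\dot Z_t(z)$. Then $z(t)=x+\epsilon Z_t(x)+O(\epsilon^2)$, and
\[
S_\phi=\mathrm{id}+\epsilon^2\int D\dot Z_t\,Z_t\,dt+O(\epsilon^3)=\mathrm{id}+\frac{\epsilon^2}2\int[Z_t,\dot Z_t]\,dt+O(\epsilon^3).
\]
The second equality holds because the time derivative of $DZ_t\,Z_t$ integrates to zero. With $k=C_\psi'$, the Leibniz rule and an integration by parts give
\[
\int[Z_t,\dot Z_t]\,dt=\sum_{e,f}\Big\{k'(u_f-u_e)\big((L_eu_f)L_f+(L_fu_e)L_e\big)+k(u_f-u_e)[L_e,L_f]\Big\}.
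\]
Here $(L_eu_f)L_f=\langle L_e,L_f\rangle\nabla u_f$. Disjoint bonds contribute nothing, the terms with $e=f$ add up to $4Nk'(0)x$, and $\langle L_e,L_f\rangle=c_p$ for an angle $p=(e,f)$. The integral is therefore $W_k+4Nk'(0)x$, and (1) follows from Lemma~\ref{lem:closure}.

For (2), let $a\in C_c^\infty(\R)$, let $\eta$ be an even mollifier supported in $[-\delta,\delta]$, and let $\psi=\alpha\eta+\alpha^{-1}a$ with $\alpha>0$. The two cross terms of $C_\psi'$ have the same odd part, so
\begin{equation}\label{eq:polar}
W_{C_\psi'}=\alpha^2W_{(\eta*\eta)'}+2W_{\eta*a'}+\alpha^{-2}W_{C_a'} .
\end{equation}
Fix a compact set on which no $w_p$ vanishes. Choose $a$ with $a'=k$ on an open interval containing all values of the $w_p$ there. On this set the first term of \eqref{eq:polar} is zero once $2\delta<\min|w_p|$. Letting $\alpha\to\infty$ and then $\delta\to0$, we obtain $2W_k$ as a $C^1$ limit of admissible fields.
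\end{proof}

\section{Controllability at generic configurations}\label{sec:generic}
We show in this section that the fields $W_k$ generate every symmetric vector field outside an algebraic hypersurface.

Let $\Gamma$ be the graph whose vertices are the bonds and whose oriented edges are the angles. It is the line graph of the complete graph on $N$ vertices. For $N\ge4$ the complete graph stays connected when two edges are deleted, so $\Gamma$ is $3$-connected. If $\vartheta_p$ is the geometric angle between the bonds of $p=(e,f)$, then $|\nabla u_e|^2=2/q_e$ gives
\begin{equation}\label{eq:gamma}
\gamma_p:=A_pw_p=2c_p(q_f^{-1}-q_e^{-1})=-4\cos\vartheta_p\,\sinh w_p .
\end{equation}
If $g$ is the third bond of the triangle of $p$, then $\cos^2\vartheta_p=Q(q_e,q_f,q_g)$, where $Q(a,b,c)=(a+b-c)^2/(4ab)$.

Let $U\subset\cM$ be the symmetric open set on which the following conditions hold.
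\begin{enumerate}
\item[(U1)] $\sum_en_eu_e\ne0$ for all nonzero integer vectors with $\sum_en_e=0$ and $|n_e|\le\binom N2$.
\item[(U2)] $A_{p'}w_p\ne0$ whenever the angles $p$ and $p'$ have at least one bond in common.
\item[(U3)] $Q(q_e,q_f,q_g)\ne Q(q_e^\varsigma,q_f^\varsigma,q_{g'}^\varsigma)$ for every angle $(e,f)$ with third bond $g$, every bond $g'\notin\{e,f\}$ and every $\varsigma=\pm1$ with $(g',\varsigma)\ne(g,1)$.
\end{enumerate}
Each condition says that a rational function of $x$ does not vanish, and none of these functions is identically zero. For (U1), shrink one bond with $n_e\ne0$. For (U2), use \eqref{eq:gamma} if both bonds are shared. If only $e$ is shared, then $A_{p'}w_p/c_{p'}=\pm2/q_e+O(1/r_e)$ as $e$ shrinks. In (U3) the left side is at most $1$ and the right side is unbounded: shrink $g'$ if $\varsigma=-1$, and otherwise send to infinity an endpoint of $g'$ outside the triangle.

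Thus $U$ has full measure. On $U$ the distances are distinct, the numbers $w_p$ are distinct and nonzero, and $c_p\ne0$. The shapes of points of $U$ therefore form a manifold $\Sigma_0$, whose dimension $D$ is at least $4$. In a connected graph containing a triangle, the sums $v_e+v_f$ over the edges span all the vectors $v_e$. Hence the $A_p$ span the tangent space at every point of $U$.

\begin{theorem}\label{thm:generic}
Every smooth symmetric vector field on $U$ is admissible on $U$.
\end{theorem}

The proof uses two lemmas. The first recovers a generic shape from unlabeled data. Its analogue for distances is due to Boutin and Kemper \cite{BK04}, and the use of Whitney's theorem for such a purpose follows Gortler, Theran and Thurston \cite{GTT19}.

\begin{lemma}\label{lem:recon}
Let $x,x'\in U$. Suppose that a bijection $\pi$ of the angles satisfies $w_{\pi p}(x')=w_p(x)$ and $\gamma_{\pi p}(x')^2=\gamma_p(x)^2$ for all $p$. Then $x$ and $x'$ have the same shape.
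\end{lemma}

\begin{proof}
Since the $w_p$ are distinct, $\pi$ commutes with reversal. Consider a set of at most $\binom N2$ edges of $\Gamma$, each with an orientation. By (U1), the sum of $w_p$ over this set vanishes exactly when the set is \emph{balanced}, meaning that in-degree equals out-degree at every vertex. So $\pi$ and $\pi^{-1}$ preserve balanced sets of this size. They therefore preserve the minimal nonempty ones, which are the directed cycles.

By Theorem~\ref{thm:whitney} there is an automorphism $\sigma$ of $\Gamma$ such that $\pi(e,f)$ is $(\sigma e,\sigma f)$ or its reverse. The choice is the same along each cycle, and any two edges of $\Gamma$ lie on a common cycle. Hence $q_{\sigma e}(x')=c\,q_e(x)^\varsigma$ for all $e$, with one constant $c>0$ and one sign $\varsigma$.

Let $(e,f)$ be an angle with third bond $g$, and let $\sigma g'$ be the third bond of $(\sigma e,\sigma f)$. By \eqref{eq:gamma} these two angles have the same squared cosine, so (U3) forces $\varsigma=1$ and $g'=g$. Thus $\sigma$ permutes the triangles of the complete graph. It sends the $N-1\ge3$ bonds at a particle to pairwise adjacent bonds containing no triangle, that is, to the bonds at some particle. So $\sigma$ is induced by a permutation of the particles, and after relabeling the distances of $x$ and $x'$ are proportional.
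\end{proof}

The second lemma turns brackets into multiplication by functions.

\begin{lemma}\label{lem:bracket}
Let $A,B,Y$ be smooth vector fields, $w$ a smooth function and $I$ an open interval. For $k\in C_c^\infty(I)$ put $Z_k=k'(w)A+k(w)B$. Then, for every $a\in C_c^\infty(I)$, the field $a(w)(Aw)(Yw)A$ is a finite linear combination of fields $[[Y,Z_k],Z_l]$ with $k,l\in C_c^\infty(I)$.
\end{lemma}

\begin{proof}
By the Leibniz rule,
\[
[[Y,Z_k],Z_l]=(k''l''-k'''l')(w)\,(Aw)(Yw)A+\sum_{i+j\le3}k^{(i)}(w)\,l^{(j)}(w)\,Y_{ij},
\]
where the fields $Y_{ij}$ do not depend on $k$ and $l$. Let $\tilde a\in C_c^\infty(I)$ equal $1$ near the support of $a$. Expand $a(s)\tilde a(t)(t-s)^4$ as a finite sum $\sum_nk_n(s)l_n(t)$. Then $\sum_nk_n^{(i)}l_n^{(j)}$ is $0$ for $i+j\le3$, and it is $(-1)^i\,24a$ for $i+j=4$. Hence $\sum_n[[Y,Z_{k_n}],Z_{l_n}]=48\,a(w)(Aw)(Yw)A$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:generic}}]
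It suffices to prove admissibility on each symmetric open set $O$ whose set of shapes is relatively compact in $\Sigma_0$. On $O$, any two of the numbers $w_p$ differ by at least some $\delta>0$. Let $\cL$ be the set of smooth symmetric fields $Y$ on $O$ such that both $Y$ and $-Y$ are admissible on $O$. By Lemma~\ref{lem:closure} and Theorem~\ref{thm:three}, $\cL$ is a Lie algebra that contains every $W_k$ and is closed under local $C^1$ limits.

Fix $x^0\in O$ and choose disjoint open intervals $I_p\ni w_p(x^0)$ of length less than $\delta$. At any point of $O$, at most one angle $p'$ has $w_{p'}\in I_p$. On the open set $O_p$ where such an angle exists, write $\hat w_p,\hat\gamma_p,\hat A_p,\hat B_p$ for $w_{p'},\gamma_{p'},A_{p'},B_{p'}$. These objects are smooth and symmetric. For $k\in C_c^\infty(I_p)$, the field $W_k$ equals $k'(\hat w_p)\hat A_p+k(\hat w_p)\hat B_p$ on $O_p$ and vanishes near the rest of $O$. By Lemma~\ref{lem:bracket}, $\cL$ is therefore stable under the operators
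\[
R_{p,a}Y=a(\hat w_p)\,\hat\gamma_p\,(Y\hat w_p)\,\hat A_p,\qquad a\in C_c^\infty(I_p).
\]
These operators commute with multiplication by functions.

Fix an angle $p$. Choose a sequence $p_0,\dots,p_n=p$ that contains every angle and in which consecutive angles share a bond. Choose $k$ with $W_k(x^0)=A_{p_0}(x^0)$, and choose $a_i\in C_c^\infty(I_{p_i})$ with $a_i(w_{p_i}(x^0))\ne0$. Then
\[
R_{p_n,a_n}\cdots R_{p_0,a_0}W_k=\chi_p\hat A_p ,
\]
where $\chi_p$ is a smooth symmetric function on $O$ with support in $O^0=\bigcap_{p'}O_{p'}$. By (U2), $\chi_p(x^0)\ne0$. Multiplying $a_i$ by a polynomial multiplies this field by the same polynomial in $\hat w_{p_i}$. Inserting $R_{p_i,\tilde a}$ after $R_{p_i,a_i}$, with $\tilde a=1$ on the support of $a_i$, multiplies it by $\hat\gamma_{p_i}^2$. Hence $P(\Theta)\chi_p\hat A_p\in\cL$ for every polynomial $P$, where $\Theta=(\hat w_{p'},\hat\gamma_{p'}^2)_{p'}$.

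On the shapes of $O^0$, the map $\Theta$ is injective by Lemma~\ref{lem:recon}. It is an immersion because the $w_{p'}$ determine $(u_e)_e$ linearly up to a common additive constant. So near any compact set of these shapes, each smooth function is a smooth function of $\Theta$, and hence a $C^1$ limit of polynomials in $\Theta$. It follows that $H\chi_p\hat A_p\in\cL$ for every smooth symmetric function $H$.

The fields $\chi_p\hat A_p$ span the tangent space at $x^0$. Therefore $\cL$ contains every smooth symmetric field supported over a small neighborhood of the shape of $x^0$. A locally finite partition of unity completes the proof.
\end{proof}

\section{Controllability across walls}\label{sec:walls}
We show in this section that one static kernel can rearrange shapes arbitrarily. The set $\Sigma_0$ need not be connected. We call its components \emph{chambers}, and mass has to be carried across the walls between them.

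\begin{theorem}[Rearrangement]\label{thm:rearr}
Let $(\beta_m)$ and $(\beta_m')$, $1\le m\le M$, be two families of absolutely continuous probability measures on $\Sigma$, each consisting of mutually singular measures. Let $h^*:\Sigma\to\R$ be measurable, and let $\lambda_\pm,\eps>0$. There is $\phi\in\cK$ with speeds $\lambda_\pm$ whose scattering map \eqref{eq:Sform} satisfies
\[
\|s_\#\beta_m-\beta'_m\|\le\eps\quad\text{and}\quad\beta_m\{|h-h^*|>\eps\}\le\eps\qquad\text{for all }m.
\]
\end{theorem}

We deduce the theorem from the following statement about finitely many points, which is proved afterwards.

\begin{proposition}\label{prop:points}
For distinct $y_1,\dots,y_n\in\Sigma_0$ and any chambers $C_1,\dots,C_n$, some element of $\cS$ sends $y_k$ into $C_k$ for every $k$.
\end{proposition}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:rearr}}]
Suppose first that $\lambda_\pm=1$. A \emph{cube} is a smooth embedding $\iota:[0,1]^D\to\Sigma_0$, equipped with the image of Lebesgue measure. Take a fine grid in finitely many charts and shrink its cells slightly. By the Lebesgue differentiation theorem, each $\beta_m$ is then close in total variation to a finite mixture of cubes. Since the $\beta_m$ are mutually singular, all these cubes can be taken disjoint. We may also assume that, outside a set of small mass, $h^*$ is close to a constant on each cube. Approximate the $\beta'_m$ in the same way.

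For each $m$, slice every source cube in the proportions of the target weights, slice every target cube in the proportions of the source weights, and shrink the slices slightly. The two mixtures now have the same weights. We are left with disjoint cubes $\iota_k$, disjoint cubes $\iota'_k$ and constants $h_k$. It suffices to find an attainable map that acts by
\begin{equation}\label{eq:cubes}
(\iota_k(z),\rho)\mapsto(\iota_k'(z),\rho+h_k),\qquad z\in[0,1]^D,
\end{equation}
where any $\iota'_k$ may be composed with a reflection of $[0,1]^D$. Indeed, reflections preserve Lebesgue measure. Also, $C^1$ convergence of embeddings gives almost everywhere convergence of the image densities, and hence convergence in total variation.

By Theorem~\ref{thm:generic} and Lemma~\ref{lem:closure}, every compactly supported isotopy of $\Sigma_0$ lifts to attainable maps on $U$. The maps $(y,\rho)\mapsto(y,\rho+H(y))$ with $H\in C_c^\infty(\Sigma_0)$ are attainable for the same reason. By Proposition~\ref{prop:points}, choose $S\in\cS$ that sends the center of each $\iota_k$ into the chamber of $\iota_k'$. We compose four maps. First, an isotopy shrinks each $\iota_k$ toward its center, so far that $S$ maps the whole cube into that chamber. Second, we apply $S$; the images are disjoint cubes. Third, Theorem~\ref{thm:disc} moves them onto the $\iota'_k$ by an isotopy in each chamber. Last, a suitable $H$ corrects the second coordinate. The composition acts by \eqref{eq:cubes}.

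For general speeds, take any $\phi_0\in\cK$ with these speeds and write $S_{\phi_0}(y,\rho)=(s_0(y),\lambda(\rho+h_0(y)))$, where $\lambda=\lambda_+/\lambda_-$. Apply the case just proved, with a smaller $\eps$, to the families $(s_{0\#}\beta_m)$ and $(\beta'_m)$ and the function $\lambda(h^*-h_0)\circ s_0^{-1}$. Then compose with $S_{\phi_0}$, using Lemma~\ref{lem:scatter}(3) on a compact set whose shapes carry almost all of every $\beta_m$.
\end{proof}

For chambers $C$ and $C'$, write $C\to C'$ if there are a symmetric field $W$, admissible on $\cM$, and a point $z\in\cM\setminus U$ with the following property: for all small $t>0$, the shape of $\exp(-tW)z$ is in $C$ and the shape of $\exp(tW)z$ is in $C'$.

\begin{lemma}\label{lem:walls}
A finite chain of arrows leads from any chamber to any other.
\end{lemma}

\begin{proof}
We work in $E^\circ$. Collisions have codimension $d\ge2$, and a loss of rank has codimension $|N-1-d|+1$. So either $E^\circ$ is connected, or $N=d+1$ and it has two components exchanged by a reflection. In both cases one component contains all shapes.

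For distinct angles $p=(e,f)$ and $p'=(e',f')$, the coincidence $w_p=w_{p'}$ means $q_fq_{e'}=q_eq_{f'}$. If $e=e'$, or $f=f'$, or $p'$ is the reverse of $p$, this says that a difference of two squared distances vanishes. Otherwise it is a quartic equation in which $\{f,e'\}$ and $\{e,f'\}$ are disjoint and at least three bonds occur. We call these quadratics and quartics the \emph{coincidence polynomials}. By Lemma~\ref{lem:irred}, they and the $c_p$ are irreducible.

The complement of $U$ is the zero set in $E^\circ$ of a nonzero polynomial $\Delta$, and we may include the coincidence polynomials and the $c_p$ among its factors. Coprime polynomials have common zeros in codimension at least two. So outside an algebraic set $Z$ of codimension at least two, each zero $z$ of $\Delta$ is a zero of exactly one irreducible factor $P$, and $\nabla P(z)\ne0$. Call an angle $p$ \emph{isolated} at $z$ if $w_p(z)\ne w_{p'}(z)$ for all $p'\ne p$. We claim that, after enlarging $Z$,
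\begin{equation}\label{eq:trans}
\text{some angle $p$ that is isolated at $z$ satisfies }A_pP(z)\ne0 .
\end{equation}

\textbf{Case I: $P$ is not a coincidence polynomial.} All angles are isolated, and $c_p$ vanishes on at most one edge of $\Gamma$. Without that edge, $\Gamma$ is still connected and contains a triangle. So the $A_p(z)$ span the normal space of the $O(d)$-orbit. The wall is invariant under rotations, so this space contains $\nabla P(z)$, and \eqref{eq:trans} follows.

\textbf{Case II: $P=q_fq_{e'}-q_eq_{f'}$ is the quartic of $p=(e,f)$ and $p'=(e',f')$.} No $c_{p''}$ vanishes at $z$. By Lemma~\ref{lem:irred}, every angle with a bond outside $\{e,f,e',f'\}$ is isolated. Write $e=\{i,j\}$ and $f=\{i,k\}$, and let $l$ be a fourth index. The bonds $\{j,k\}$ and $\{i,l\}$ are adjacent to both $e$ and $f$ but not to each other. Since $e'$ and $f'$ are adjacent, one of these two bonds, say $g$, lies outside $\{e,f,e',f'\}$. Then
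\[
\nabla w_p=(\nabla u_f+\nabla u_g)-(\nabla u_e+\nabla u_g)
\]
lies in the span of the fields $A_{p''}$ of isolated angles. The same holds for $\nabla w_{p'}$. Since $\nabla P(z)$ is a nonzero multiple of $\nabla w_p-\nabla w_{p'}$, we obtain \eqref{eq:trans}.

\textbf{Case III: $P=q_e-q_f$.} Relabel so that $e=\{1,2\}$ and $f=\{i,3\}$ with $i\in\{1,4\}$. The angle $p=(\{1,4\},\{2,4\})$ contains neither $e$ nor $f$, so it is isolated, and $c_p(z)\ne0$. The field $Y=A_p/c_p$ has components
\[
v_1=\frac{x_1-x_4}{q_{14}},\qquad v_2=\frac{x_2-x_4}{q_{24}},\qquad v_3=0,\qquad v_4=-v_1-v_2 ,
\]
so $YP=2\langle x_1-x_2,v_1-v_2\rangle-2\langle x_i-x_3,v_i\rangle$. Fix non-collinear $x_1,x_2,x_4$; then $v_i\ne0$. As $x_3$ runs over the sphere $|x_3-x_i|=|x_1-x_2|$, the polynomial $P$ vanishes and $YP$ is not constant. Hence $P$ does not divide $q_{14}q_{24}YP$. Adding the common zeros of these two polynomials to $Z$ gives \eqref{eq:trans}.

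We can now cross the wall at $z$ in either direction. Since $p$ is isolated, for either sign there is $a\in C_c^\infty(\R)$ with $W_{a'}(z)=\pm A_p(z)$. Consider the field \eqref{eq:polar}, which is admissible on all of $\cM$. For small $\delta$, its first term at $z$ is a combination of the $A_{p'}$ with $w_{p'}(z)=0$, because $(\eta*\eta)'(0)=0$. If such an angle $p'$ exists, the wall near $z$ is $\{w_{p'}=0\}$, and $A_{p'}$ is tangent to it by \eqref{eq:gamma}. So the first term is tangent to the wall, however large $\alpha$ is. For $\delta$ small and $\alpha$ large, $W_{C_\psi'}P(z)$ is close to $\pm2A_pP(z)$, and both signs occur.

Removing $Z$ does not disconnect a component of $E^\circ$. Hence any two chambers are joined by a path that avoids $Z$ and meets $\{\Delta=0\}$ transversally at finitely many points. Each of these points gives an arrow.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:points}}]
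Elements of $\cS$ are injective on shapes. By Lemma~\ref{lem:scatter}(3) and Lemma~\ref{lem:walls}, it is enough to move $y_1$ along one arrow while the other points stay in their chambers. Let $W$ and $z$ define the arrow. Take $t>0$ so small that $\exp(2tW)$ keeps $y_2,\dots,y_n$ in their chambers and that the shape $y^-$ of $\exp(-tW)z$ differs from these points. A compactly supported isotopy of $\Sigma_0$ moves $y_1$ to $y^-$ and fixes the other points. Its lift, followed by $\exp(2tW)$, is attainable and sends each point into the required chamber. Chambers are open, so an element of $\cS$ does the same.
\end{proof}

\section{Universality for one potential}\label{sec:one}
We show in this section that one kernel in $\cK$ suffices for weak approximation, but not for approximation in total variation. For a measure $\mu$ on $E$ and $\sigma>0$, let $\mu_\sigma$ be its image under $x\mapsto\sigma x$.

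\begin{theorem}[One potential]\label{thm:one}
Let $\mu$ be an absolutely continuous invariant probability measure on $E$. The measures $(T_1^\phi)_\#\mu_\sigma$, with $\phi\in\cK$ and $\sigma>0$, are weakly dense in the set of all invariant probability measures on $E$.
\end{theorem}

\begin{proof}
Since $G$ is compact, weak convergence of invariant measures can be tested on $E/G$. So it suffices to approximate $\nu=\sum_m\alpha_m\delta_{(y_m,\rho_m)}$ with distinct $y_m\in\Sigma_0$ and $\alpha_m>0$. Partition $\Sigma$ into sets $\Sigma_m$, $m\ge1$, to which the shape marginal of $\mu$ gives mass $\alpha_m$. Let $\beta_m$ be the normalized restrictions of this marginal. Let $\beta_m'$ be absolutely continuous probability measures on small disjoint neighborhoods of the $y_m$. Choose $\lambda\in(0,1]$ with $\mu\{\lambda|\rho|>\eps\}\le\eps$.

Apply Theorem~\ref{thm:rearr} with speeds $1$ and $\lambda$, and with $h^*=\rho_m/\lambda$ on $\Sigma_m$. Outside a set of $\mu$-measure $3\eps$, the map $S_\phi$ sends a point with shape in $\Sigma_m$ to a point whose shape is in the chosen neighborhood of $y_m$ and whose second coordinate is within $2\eps$ of $\rho_m$. Thus $(S_\phi)_\#\mu$ is as close to $\nu$ as we wish. By \eqref{eq:Sfinite} and \eqref{eq:scaling}, on a compact set of measure at least $1-\eps$ and for large $t$,
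\[
S_\phi(x)=T_1^{\tilde\phi}(\sigma x),\qquad\text{where }\tilde\phi(r)=2t\,\phi(\ee^{\lambda t}r),\quad\sigma=\ee^{-(1+\lambda)t}.
\]
Since $\tilde\phi\in\cK$, the theorem follows.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $\mu$ be the standard Gaussian measure on $E$. There are an absolutely continuous invariant probability measure $\nu$ and $\eps_0>0$ such that $\|(T^\phi_t)_\#\mu_\sigma-\nu\|\ge\eps_0$ for all $\phi\in\cK$, $t\in\R$ and $\sigma>0$.
\end{proposition}

\begin{proof}
Fix $\phi\in\cK$, and let $V$ be the right side of \eqref{eq:sys}. For a probability measure $\pi$ and $\tau\ge0$, put $D_\pi(\tau)=\|(T_\tau^\phi)_\#\pi-\pi\|$. This function is unchanged when $\pi$ is transported by $T_t^\phi$, and $|D_\pi-D_{\pi'}|\le2\|\pi-\pi'\|$. Below, $c$ and $C$ denote positive constants that depend only on $N$ and $d$.

By \eqref{eq:class}, $\phi(r)/\phi(r')\le\max(r/r',r'/r)^{1/2}$. Since $\sum_eq_e=N|x|^2$, it follows that
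\begin{equation}\label{eq:speed}
c\,\phi(|x|)\le\frac{\langle x,V(x)\rangle}{|x|^2}\le C\phi(|x|),\qquad|\operatorname{div}V|\le C\sum_e\phi(r_e).
\end{equation}
If $f_\sigma$ is the density of $\mu_\sigma$, these bounds give $D_{\mu_\sigma}(\tau)\le\tau\int|\operatorname{div}(f_\sigma V)|\le C\phi(\sigma)\tau$. They also show that the preimage of $\{|x|\le\sigma\}$ under $T_\tau^\phi$ lies in the ball of radius $\sigma\exp(-c\min\{1,\phi(\sigma)\tau\})$. Hence $D_{\mu_\sigma}(\tau)\ge c\min\{1,\phi(\sigma)\tau\}$. Together,
\begin{equation}\label{eq:growth}
D_{\mu_\sigma}(k\tau)\ge c\min\{1,kD_{\mu_\sigma}(\tau)\}\qquad\text{for all }k>0 .
\end{equation}

We construct a target that violates \eqref{eq:growth}. Let $B_n$ be the union of the shells $\{j/n\le|x|\le(j+\frac12)/n\}$ for $n\le j<2n$, and let $\nu=(1-a)\mu+a\,\mu(\,\cdot\mid B_n)$ with $0<a<1$. Then $D_\nu(\tau)\le2a+C\phi(1)\tau$. By \eqref{eq:speed} there are $c_1,c_2>0$, depending only on $N$ and $d$, with the following property. In time $\tau_n=c_1/(n\phi(1))$, the backward flow decreases any radius in $[1,2]$ by an amount between $c_2/n$ and $1/(2n)$.

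Let $B'$ be the union of the open shells of width $c_2/n$ lying immediately outside those of $B_n$. Then $\mu(B')\ge c$, the set $B'$ is disjoint from $B_n$, and its preimage under $T^\phi_{\tau_n}$ lies in $B_n$, where $\nu\ge\mu$. Therefore
\[
D_\nu(\tau_n)\ge\big(\mu(B')-D_\mu(\tau_n)\big)-(1-a)\mu(B')\ge ca-C/n .
\]
If $\|(T^\phi_t)_\#\mu_\sigma-\nu\|\le\eps$, then $|D_\nu-D_{\mu_\sigma}|\le2\eps$, and \eqref{eq:growth} yields
\[
2a+Ck/n+2\eps\ \ge\ c\min\{1,\ k(ca-C/n-2\eps)\},
\]
where we now fix one value of $c\le1$ and one of $C$. Take $a=c/4$ and $k=2/(ca)$. For $n$ large and $\eps$ small, the left side is less than $c$ and the right side equals $c$. These choices do not depend on $\phi$, $t$ or $\sigma$.
\end{proof}

\section{Universality for two potentials}\label{sec:two}
We show in this section that an expansion followed by a contraction is universal in total variation. By Proposition~\ref{prop:lower}, the number of kernels from $\pm\cK$ cannot be reduced.

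\begin{theorem}[Two potentials]\label{thm:two}
Let $\mu$ and $\nu$ be absolutely continuous invariant probability measures on $E$, and let $\eps>0$. There are $\phi,\tilde\phi\in\cK$ such that
\[
\big\|(T_1^{-\tilde\phi}\circ T_1^{\phi})_\#\mu-\nu\big\|\le\eps .
\]
\end{theorem}

\begin{remark}
(i) The image measures depend continuously, in total variation, on the kernels under $C^1$ convergence on compact subintervals of $(0,\infty)$. So any parametrization with globally defined flows that is dense in this sense, such as sums of Gaussian radial basis functions, is universal with two kernels. (ii) The construction uses a range of length scales that grows with the accuracy, and we give no bound on this range. (iii) We do not treat $N\le3$ or $d=1$. We also do not know whether a single kernel outside $\pm\cK$ can be universal in total variation.
\end{remark}

The proof expands $\mu$ and $\nu$ to nearly the same measure. Call a probability measure on $\Sigma\times\R$ \emph{simple} if it has the form $\sum_{m=1}^M\alpha_m\,\beta_m\otimes\pi_m$, where the $\beta_m$ are as in Theorem~\ref{thm:rearr} and each $\pi_m$ has a density that is a positive step function on a bounded interval and zero elsewhere.

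\begin{lemma}\label{lem:stretch}
Let $\mu=\sum_m\alpha_m\,\beta_m\otimes\pi_m$ be simple, let $(\beta_m')$ be as in Theorem~\ref{thm:rearr}, and let $\eps>0$. For every sufficiently large $R$, and then every sufficiently large $b$, there is $\phi\in\cK$ such that $(T_1^\phi)_\#\mu$ is within $7\eps$ of
\[
\mu_{R,b}=\sum_m\alpha_m\,\beta'_m\otimes\mathrm{Unif}\,[\,b+2mR,\ b+(2m+1)R\,].
\]
\end{lemma}

\begin{proof}
Write $\pi^a$ for the translate of a measure $\pi$ on $\R$ by $a$. For any map $\Psi(y,\rho)=(s(y),\rho+h(y))$ and probability measures $\beta,\beta',\pi,\pi'$, we have
\begin{equation}\label{eq:tv}
\|\Psi_\#(\beta\otimes\pi)-\beta'\otimes\pi'\|\le\|s_\#\beta-\beta'\|+\int\|\pi^{h(y)}-\pi'\|\,d\beta(y).
\end{equation}
Choose numbers $h_m$ such that the supports of the $\pi_m^{h_m}$ are disjoint and ordered by $m$, and put $\mu'=\sum_m\alpha_m\,\beta'_m\otimes\pi_m^{h_m}$. There is an increasing piecewise affine bijection $\zeta$ of $\R$ that carries each $\pi_m^{h_m}$ to $\mathrm{Unif}[2m,2m+1]$. Let $\theta_1<\dots<\theta_n$ include its breakpoints and the endpoints of these supports. Let $\lambda_0,\dots,\lambda_n$ be its slopes on the successive intervals.

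\emph{Choice of the kernel.} For $1\le j\le n$, Theorem~\ref{thm:rearr} gives $\phi_j\in\cK$ with speeds $\lambda_{j-1}$ and $\lambda_j$ whose action on shapes moves each $\beta'_m$ by at most $\eps/n$. Define $s_j$ and $v_j$ by
\[
S_{\phi_j}\circ\dots\circ S_{\phi_1}(y,0)=(s_j(y),v_j(y)).
\]
Then $\|s_{j\#}\beta_m'-\beta'_m\|\le\eps$. Fix a compact set $K\subset\Sigma$ with $\beta_m'(K)\ge1-\eps$ for all $m$. None of these objects depends on $R$ or $b$.

Given $R$, apply Theorem~\ref{thm:rearr} to $(\beta_m)$ and $(\beta'_m)$, with speeds $1$ and $R\lambda_0$, and with $h^*=h_m$ almost everywhere for $\beta_m$. By \eqref{eq:tv} and the continuity of translation in $L^1$, we obtain a kernel $\phi_0$ for which the map $\Psi_0(y,\rho)=(s_0(y),\rho+h(y))$ given by \eqref{eq:Sform} satisfies $\|\Psi_{0\#}\mu-\mu'\|\le\eps$. Fix a compact set $K_0\subset E^\circ$ with $\mu(K_0)\ge1-\eps$, and dilate the argument of $\phi_0$ until its zone lies above all distances that occur in $K_0$. By Lemma~\ref{lem:scatter}(2), this only adds a constant $c_0$ to the second coordinate of $S_{\phi_0}$.

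Put $b_j=b+R\zeta(\theta_j)$. For $R$ large and then $b$ large, the zones of $\phi_0,R\phi_1^{b_1},\dots,R\phi_n^{b_n}$ are disjoint and in this order. Consecutive kernels agree between their zones, so they glue to one kernel $\phi\in\cK$.

\emph{The trajectories.} Let $x=(y,\rho)\in K_0$ with $y'=s_0(y)\in K$. Put
\[
t_*=\frac{b_1-c_0}{R\lambda_0}-\theta_1,\qquad\theta(t)=\rho+h(y)+t-t_* .
\]
For large $b$, the trajectory of $x$ leaves the zone of $\phi_0$ before time $t_*$ and before it reaches the next zone. Between these zones it equals $(y',\,b_1+R\lambda_0(\theta-\theta_1))$. We claim that, after passing the $j$th zone and before reaching the next, it equals
\begin{equation}\label{eq:traj}
\big(s_j(y'),\ b_j+R\lambda_j(\theta-\theta_j)+v_j(y')\big).
\end{equation}
Indeed, during the passage through the $j$th zone, $\ee^{-b_j}x$ solves \eqref{eq:sys} with kernel $\phi_j$ in the time variable $R(\theta-\theta_j)$. Its incoming point is $(y',0)$ for $j=1$. For $j>1$ it is $(s_{j-1}(y'),v_{j-1}(y'))$, by induction and because $b_j-b_{j-1}=R\lambda_{j-1}(\theta_j-\theta_{j-1})$. These points lie in compact sets that do not depend on $R$ or $b$. So there is a constant $C$, independent of $R$ and $b$, such that $|v_j(y')|\le C$ and the passage takes place within $|\theta-\theta_j|\le C/R$. For large $R$ these time intervals are disjoint. All distances increase, so different zones never act at the same time, and \eqref{eq:traj} follows.

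\emph{The image measure.} For $\theta_j<\theta<\theta_{j+1}$, define
\[
\Psi(y',\theta)=\big(s_j(y'),\ b+R\zeta(\theta)+v_j(y')\big),
\]
and extend $\Psi$ measurably elsewhere. By \eqref{eq:traj}, $T^\phi_{t_*}=\Psi\circ\Psi_0$ outside a set of $\mu$-measure at most $3\eps+O(1/R)$. The measure $\mu'$ is a finite mixture of products $\beta_m'\otimes\mathrm{Unif}[\theta_j,\theta_{j+1}]$. The map $b+R\zeta$ stretches each of these intervals to a length proportional to $R$, so a further translation by at most $C$ costs $O(1/R)$ in total variation. By \eqref{eq:tv}, $\|\Psi_\#\mu'-\mu_{R,b}\|\le2\eps+O(1/R)$. Adding the errors, we get
\[
\|(T^\phi_{t_*})_\#\mu-\mu_{R,b}\|\le6\eps+O(1/R),
\]
with an implied constant independent of $R$ and $b$. The kernel $t_*\phi\in\cK$ has the required property.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:two}}]
A density on $\Sigma\times\R$ is an integrable function on $\Sigma$ with values in $L^1(\R)$. Such a function can be approximated by one with finitely many values, so simple measures are dense in total variation among the absolutely continuous probability measures. Diffeomorphisms preserve total variation distances. We may therefore assume that
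\[
\mu=\sum_m\alpha_m\,\beta_m\otimes\pi_m\qquad\text{and}\qquad\nu=\sum_l\tilde\alpha_l\,\tilde\beta_l\otimes\tilde\pi_l
\]
are simple. Split each $\beta_m$ into mutually singular parts of masses $\tilde\alpha_l$, and each $\tilde\beta_l$ into mutually singular parts of masses $\alpha_m$. The two simple measures then have the same weights $\alpha_m\tilde\alpha_l$.

Apply Lemma~\ref{lem:stretch} to both, with accuracy $\eps/14$ and with the same family $(\beta')$, the same $R$ and the same $b$. This gives $\phi,\tilde\phi\in\cK$ with $\|(T_1^\phi)_\#\mu-(T_1^{\tilde\phi})_\#\nu\|\le\eps$. Applying $T_1^{-\tilde\phi}=(T_1^{\tilde\phi})^{-1}$ to both measures completes the proof.
\end{proof}

\appendix
\section{Auxiliary results}\label{sec:app}
We collect here the facts on flows, graphs, isotopies and polynomials used above. The first is a standard argument of geometric control theory; compare \cite[Chapter~3]{Jur97}.

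\begin{lemma}\label{lem:closure}
Let $Y$ and $Z$ be smooth vector fields on an open set $O\subset\cM$.
\begin{enumerate}
\item[(1)] Suppose that near each compact subset of $O$ there are attainable maps $F_\tau$ with $F_\tau=\exp(\tau Y)+o(\tau)$ in $C^1$ as $\tau\downarrow0$. Then $Y$ is admissible.
\item[(2)] Sums, positive multiples and smooth local $C^1$ limits of admissible fields are admissible. A smooth time-dependent field that is admissible at each time has attainable forward flow maps.
\item[(3)] If $\pm Y$ and $\pm Z$ are admissible, then so are $\pm[Y,Z]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), compare $n$ iterates of $F_{t/n}$ with the exact flow near the trajectories of a compact set. The exact flow is Lipschitz there, so the errors obey $\delta_{j+1}\le(1+Ct/n)\delta_j+o(1/n)$, and $\delta_n\to0$. The same estimate for the tangent maps gives convergence in $C^1$. Sums follow from (1) with $F_\tau=\exp(\tau Y)\exp(\tau Z)$. Limits follow from the continuous dependence of flows on vector fields, and time-dependent fields from piecewise constant approximation in time. For (3), apply (1) to the two group commutators of $\exp(\sqrt\tau\,Y)$ and $\exp(\sqrt\tau\,Z)$, which equal $\exp(\pm\tau[Y,Z])+O(\tau^{3/2})$.
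\end{proof}

\begin{theorem}[Whitney \cite{Whi32}]\label{thm:whitney}
Let $\pi$ be a bijection between the edge sets of two finite simple $3$-connected graphs, such that $\pi$ and $\pi^{-1}$ map cycles to cycles. Then $\pi$ is induced by an isomorphism of the graphs.
\end{theorem}

\begin{theorem}[Disc theorem, {\cite[Section~8.3]{Hir76}}]\label{thm:disc}
Let $C$ be a connected manifold without boundary, of dimension $D\ge2$. Let $(\iota_k)$ and $(\iota'_k)$, $1\le k\le n$, be two families of smooth embeddings $[0,1]^D\to C$, each with pairwise disjoint images. After composing some of the $\iota'_k$ with a reflection, there is a compactly supported isotopy from the identity to a diffeomorphism $F$ with $F\circ\iota_k=\iota_k'$ for all $k$.
\end{theorem}

The statement for one cube follows from that for a disc by extending the embeddings slightly. The case of several cubes follows by induction, since the complement of finitely many disjoint cubes is connected.

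\begin{lemma}\label{lem:irred}
Let $d\ge2$.
\begin{enumerate}
\item[(1)] No nonzero linear or quadratic form in the variables $(q_e)$ vanishes identically on $E$.
\item[(2)] The following polynomials on $E$ are irreducible over $\R$: the differences $q_e-q_f$ with $e\ne f$; the $c_p$; and $q_fq_{e'}-q_eq_{f'}$, when $\{f,e'\}\cap\{e,f'\}=\emptyset$ and at least three bonds occur.
\end{enumerate}
In particular, two of these polynomials are proportional only if they are proportional as polynomials in the $q_e$.
\end{lemma}

\begin{proof}
A form in the $q_e$ is a form in the Gram matrix. If it vanishes on $E$, it vanishes on all matrices $vv^\top+ww^\top$ with $v,w\in\R^N$ of sum zero. The matrices $vv^\top$ span the space of centered symmetric matrices, so (1) follows by polarization.

The polynomials $q_e-q_f$ and $c_p$ are quadratic forms of rank $2d\ge4$ on $E$, and hence irreducible. Suppose that $P=q_fq_{e'}-q_eq_{f'}$ is reducible. The group $SO(d)$ is compact and connected, so it fixes each real irreducible factor of $P$. It fixes no nonzero linear form. Thus $P=Q_1Q_2$, where the $Q_i$ are irreducible $SO(d)$-invariant quadratic forms. We can write $Q_i=\ell_i+a_i$, where $\ell_i$ is linear in the $q_e$, and $a_i$ is a combination of determinants $\det(x_j,x_k)$ if $d=2$ and is zero otherwise.

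If $a_1=a_2=0$, then by (1) the form $P$ is a product of two linear forms in the variables $q_e$. This is impossible, since its rank in these variables is at least three. So suppose that $a_1\ne0$. A reflection preserves $P$ and sends $Q_1$ to $\ell_1-a_1$, which must be proportional to $Q_1$ or to $Q_2$. In the first case $\ell_1=0$, and in the second $P=c(\ell_1^2-a_1^2)$. On collinear configurations $a_1$ vanishes, so in both cases $P$ does not change sign there. But on a line $P>0$ if only the bond $e$ is collapsed, and $P<0$ if only the bond $f$ is collapsed. This contradiction proves (2). The last assertion follows from (1), since $2c_p=q_e+q_f-q_g$ for an angle $p=(e,f)$ with third bond $g$.
\end{proof}

\end{document}
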